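# ON THE BIAS OF SPLINE DERIVATIVE ESTIMATORS: A PROOF BY RESCALING

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the theorem of Zhou and Wolfe (2000) that the bias of a regression spline derivative estimator is asymptotically a scaled Bernoulli polynomial. The hypotheses are theirs: splines of order $m$, a regression function with $m$ continuous derivatives, quasi-uniform knots whose neighboring spacings are asymptotically equal, and a design close to a positive continuous density. We magnify the bias around a knot, show that every interior limit is periodic, and identify the limit from its periodicity. No spline approximant is constructed and no entry of an inverse Gram matrix is estimated. The expansion, with a misprinted sign corrected, holds at every fixed interior point, and whenever the distance to the boundary is of larger order than the knot spacing. For $m\ge3$ we show that this restriction cannot be removed. The accompanying variance formula and central limit theorem are also proved.

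*Key words and phrases:* Asymptotic bias, asymptotic normality, Bernoulli polynomial, boundary layer, cardinal splines, compactness, derivative estimators, regression splines.

## 1. Introduction

A convenient way to estimate the slope or curvature of a regression curve is to fit a spline by least squares and differentiate it. Inference from such an estimate requires its pointwise bias and variance. The data are

$$y_\nu=g(x_\nu)+\epsilon_\nu,\qquad \nu=1,\dots,n, \tag{1}$$

with design points in $[0,1]$ and uncorrelated errors of mean zero and variance $\sigma^2>0$. A spline of order $m$ is fitted, and its $i$th derivative, $i\le m-2$, estimates $g^{(i)}$.

Agarwal and Studden (1980) and Stone (1985) studied the integrated error of regression splines. For smooth $g$ and regular knots and designs, Zhou, Shen and Wolfe (1998) expressed the pointwise bias through a Bernoulli polynomial, and Zhou and Wolfe (2000) did the same for derivatives. Their argument has three parts. A spline whose error has the Bernoulli form is taken from Barrow and Smith (1979). That error is shown to be nearly orthogonal to B-splines. A maximum norm bound for the inverse Gram matrix, which comes from the geometric decay of its entries, then transfers the expansion to the least squares fit.

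Later work has widened the scope. Huang (2003) proved maximum norm stability and asymptotic normality for general spline spaces. Cattaneo, Farrell and Feng (2020) treated general local bases, again starting from an approximant with a known leading error and then projecting that error. Schwarz and Krivobokova (2016) used Fourier analysis and an explicit equivalent kernel. Their expansion is proved for equally spaced knots and design points and Hölder continuous $g^{(m)}$, away from the boundary unless $g$ is periodic.

In this paper the three parts are replaced by one fact: a bounded spline with integer knots that is orthogonal to all B-splines must vanish. We use this fact twice. Applied to the bias magnified at its largest value, it gives the order of the bias. Applied to the difference between a magnified limit and its translate, it shows that the limit is periodic, and the defining relations of the Bernoulli polynomials follow. From spline theory we need only the definition and the basis property of B-splines.

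The ingredients have earlier sources. Proving an estimate by rescaling, compactness and a Liouville theorem is a familiar method in partial differential equations; see Simon (1997). The truncation in Lemma 5.1 is a qualitative form of the decay argument of Douglas, Dupont and Wahlbin (1975) and de Boor (1976). The connection between periodic Bernoulli functions and cardinal splines is classical (Schoenberg (1973)), and translation invariance has also been used to identify the leading error of spline finite elements, recently by Yang and Zhang (2026). Our treatment of variance and normality uses standard projection arguments, as in Huang (2003). The contribution here is the rescaling proof of the bias theorem, which we have not seen elsewhere, together with the range of points at which the expansion is valid.

Section 2 defines the estimator. Section 3 states the results for fixed designs, and Section 4 covers random designs and unequal variances. All proofs are in Section 5.

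## 2. Spline Derivative Estimators

Fix $m\ge2$ and let $0=t_0<t_1<\dots<t_{k+1}=1$ be knots, depending on $n$. Put $h_j=t_j-t_{j-1}$ and $h=\max_j h_j$. The intervals between consecutive knots are called cells. Let $S$ be the space of functions in $C^{m-2}[0,1]$ that are polynomials of degree less than $m$ on each cell.

Continue the knots indefinitely in both directions by repeating the first and last spacings. The B-spline with knots $t_l,\dots,t_{l+m}$ is

$$N_l(z)=(t_{l+m}-t_l)\sum_{r=l}^{l+m}\frac{(t_r-z)_+^{m-1}}{\prod_{l\le p\le l+m,\ p\ne r}(t_r-t_p)}. \tag{2}$$

Splines whose knots are the integers are called *cardinal*, and their B-splines are written $\phi_l(u)=\phi_0(u-l)$. For either knot sequence we use two textbook facts (Schumaker (1981), Chapter 4).

**B1.** A B-spline is positive strictly between its first and last knots and is zero elsewhere. The B-splines sum to one.

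**B2.** On an interval that is a union of cells, every spline has a unique expansion in the B-splines that do not vanish identically there. In particular, on one cell these $m$ B-splines are a basis of the polynomials of degree less than $m$.

Let $Q_n$ be the empirical distribution of the design, let $\mathbf N=(N_{1-m},\dots,N_k)^\top$, and let $G=\int\mathbf N\mathbf N^\top dQ_n$. When $G$ is invertible, the least squares fit $\hat g\in S$ satisfies

$$\hat g^{(i)}(x)=\frac1n\sum_{\nu=1}^n\mathbf N^{(i)}(x)^\top G^{-1}\mathbf N(x_\nu)\,y_\nu. \tag{3}$$

The row vector $\mathbf N^{(i)}(x)^\top$ is written $\mathbf N'_{m-i}(x)D^{(i)}$ by Zhou and Wolfe (2000). Neither $\hat g$ nor any result below depends on the basis chosen for $S$.

Put $e=g-E\hat g$. Taking expectations in the normal equations gives

$$g-e\in S,\qquad \int eN_l\,dQ_n=0\quad\text{for all }l. \tag{4}$$

Finally, the Bernoulli polynomials are defined by

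$$B_0=1,\qquad B_r'=rB_{r-1},\qquad \int_0^1B_r(u)\,du=0\quad(r\ge1). \tag{5}$$

## 3. Local Asymptotic Results

Limits are taken as $n\to\infty$. The following assumptions are those of Zhou and Wolfe (2000).

**A1 (Knots).** We have $k\to\infty$, $\max_{1\le j\le k}|h_{j+1}/h_j-1|\to0$, and $h/\min_j h_j\le c_1$ for a constant $c_1$.

**A2 (Fixed design).** We have $\sup_x|Q_n(x)-Q(x)|=o(1/k)$, where the distribution $Q$ has a positive continuous density $q$ on $[0,1]$.

By (A1), $1\le(k+1)h\le c_1$. The proofs use the rate in (A2) only through its consequence

$$\eta_n:=\sup\{|Q_n(I)-Q(I)|:\ I\text{ an interval of length at most }h\}=o(h). \tag{6}$$

Taking $I=\{x_1\}$ gives $\eta_n\ge1/n$, so $nh\to\infty$ and $k/n\to0$ automatically. Lemma 5.4, which is independent of the other lemmas, shows that $G$ is invertible for large $n$.

We allow the evaluation point $x\in[0,1]$ to depend on $n$. Every fixed $x\in(0,1)$ satisfies the condition

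$$\min(x,1-x)/h\to\infty. \tag{7}$$

The main result is the following.

**Theorem 3.1.** *Assume* (A1) *and* (A2)*, and let $g\in C^m[0,1]$ and $0\le i\le m-2$. Then $E\hat g^{(i)}(x)-g^{(i)}(x)=O(h^{m-i})$ uniformly on $[0,1]$. If $x$ satisfies* (7)*, then*

$$E\hat g^{(i)}(x)-g^{(i)}(x)=b_i(x)+o(h^{m-i}), \tag{8}$$

*where, for a cell $[t_j,t_{j+1}]$ containing $x$,*

$$b_i(x)=-\frac{g^{(m)}(x)\,h_{j+1}^{m-i}}{(m-i)!}\,B_{m-i}\Big(\frac{x-t_j}{h_{j+1}}\Big).$$

For the variance, let $G(q)=\int_0^1\mathbf N(z)\mathbf N(z)^\top q(z)\,dz$.

**Theorem 3.2.** *Assume* (A1) *and* (A2)*, and let $0\le i\le m-2$. Uniformly in $x\in[0,1]$,*

$$\operatorname{Var}\hat g^{(i)}(x)=\frac{\sigma^2}{n}\,\mathbf N^{(i)}(x)^\top G(q)^{-1}\mathbf N^{(i)}(x)+o(n^{-1}h^{-2i-1}).$$

*For large $n$, the leading term lies between two positive constant multiples of $n^{-1}h^{-2i-1}$.*

**Theorem 3.3.** *In the setting of Theorem* 3.1*, suppose that the errors are i.i.d., that $k\ge c_2n^{1/(2m+1)}$ for some $c_2>0$, and that $x$ satisfies* (7)*. Then*

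$$\frac{\hat g^{(i)}(x)-g^{(i)}(x)-b_i(x)}{\sqrt{\operatorname{Var}\hat g^{(i)}(x)}}\xrightarrow{d}N(0,1).$$

Condition (7) cannot be weakened to a fixed lower bound on the ratio.

**Proposition 3.4.** *In the setting of Theorem* 3.1*, let $m\ge3$ and $g^{(m)}(0)\ne0$. For every $R>0$ there is a sequence of points with $Rh\le x=O(h)$ along which* (8) *fails.*

**Remark 1.** Theorems 3.1–3.3 correspond to the theorems with the same numbers in Zhou and Wolfe (2000), where $b_i$ is printed without the minus sign. This is a misprint: their proof obtains that expression as the leading term of $g^{(i)}-E\hat g^{(i)}$, in agreement with (8).

**Remark 2.** Since $x$ may depend on $n$, (8) holds uniformly on $[\rho_nh,1-\rho_nh]$ for any $\rho_n\to\infty$. Zhou and Wolfe also describe the expansion as valid in the maximum norm. Proposition 3.4 shows that this stronger reading is false on the whole of $[0,1]$. Near an endpoint the bound $O(h^{m-i})$ persists, but the leading term changes.

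## 4. Extensions

**Random design.** The fixed design condition can be replaced by the following one.

**A2′ (Random design).** The design points are independent of the errors and are i.i.d. with a positive continuous density $q$ on $[0,1]$.

**Theorem 4.1.** *Replace* (A2) *by* (A2′) *and $k\log k/n\to0$, and keep the other hypotheses of Theorems* 3.1–3.3*. Then $G$ is invertible with probability tending to one. The three theorems hold with means and variances conditional on the design, and with $O_P$ and $o_P$ in place of $O$ and $o$.*

Zhou and Wolfe state their conditional bias and variance results under $k/n\to0$, although the bound $\sup|Q_n-Q|=O_P(n^{-1/2})$ in their proof yields (A2) only when $k^2/n\to0$. We make no claim beyond $k\log k/n\to0$, which is also the range in Lemma 3.1 of Cattaneo, Farrell and Feng (2020). We do not treat the ridge modification used by Zhou and Wolfe for unconditional moments.

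**Heteroscedastic errors.** Suppose that $y_\nu=g(x_\nu)+v(x_\nu)^{1/2}\epsilon_\nu$, where $v$ is positive and continuous on $[0,1]$. Let $\hat g_v$ be the least squares spline with weights $1/v(x_\nu)$.

**Theorem 4.2.** *Under their respective hypotheses, Theorems* 3.1–3.3 *hold for $\hat g_v$, with $G(q/v)$ in place of $G(q)$.*

## 5. Proofs

The letter $C$ denotes a constant that may change from line to line. Throughout, $J$ is either $\mathbb R$ or a closed half-line with an integer endpoint.

The following definition is the limiting form of (4). For a real number $c$, call $f$ a *$c$-residual on $J$* if

$$f\text{ is bounded on }J,\qquad \frac{cu^m}{m!}-f(u)\text{ is a cardinal spline on }J,\qquad \int_Jf\phi_l=0\ \text{ for all }l\in\mathbb Z.$$

Theorem 3.1 rests on three lemmas.

**Lemma 5.1.** *A $0$-residual on $J$ is identically zero.*

**Proof of Lemma 5.1.** By (B2), write $f=\sum a_l\phi_l$ on $J$. For a positive integer $R$, let $f_R$ be the part of this sum with $-R-m<l<R$. Then $f_R=f$ on $J\cap[-R,R]$, and $f_R(u)=0$ for $|u|\ge R+m$.

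On any cell of $J$, we obtain $f_R$ from $f$ by deleting some of its $m$ coordinates, in a basis that is the same for all cells up to translation. Hence $\int|ff_R|\le C\int f^2$ over each cell, with $C$ depending only on $m$. Since $\int_Jff_R=0$,

$$\int_{J\cap\{|u|\le R\}}f^2\ \le\ C\int_{J\cap\{R\le|u|\le R+m\}}f^2 .$$

The right side is bounded in $R$ because $f$ is bounded. So $f\in L_2(J)$. The right side therefore tends to zero as $R\to\infty$, and $f=0$. ∎

**Lemma 5.2.** *If $f$ is a $c$-residual on $\mathbb R$, then $f^{(i)}=cB_{m-i}/(m-i)!$ on $[0,1]$ for $0\le i\le m-2$.*

**Proof of Lemma 5.2.** The polynomial $(u+1)^m-u^m$ has degree $m-1$, so $f(\cdot+1)-f$ is a $0$-residual. By Lemma 5.1, $f$ has period one. Using (B1) and $f\in C^{m-2}$, we get

$$\int_0^1f=\int_{\mathbb R}f\phi_0=0,\qquad \int_0^1f^{(r)}=f^{(r-1)}(1)-f^{(r-1)}(0)=0\quad(1\le r\le m-1).$$

Also $f^{(m)}=c$ on $(0,1)$. Now (5) gives $f^{(m-r)}=cB_r/r!$ there, by induction on $r$. ∎

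We next magnify the bias. For each $n$ choose any $j\in\{0,\dots,k\}$ and put $\delta=h_{j+1}$. By (A1), the rescaled knots $\tau_l=(t_{j+l}-t_j)/\delta$ tend to $l$ for each fixed $l$. Formula (2) then shows that

$$N_{j+l}(t_j+\delta u)\to\phi_l(u)\quad\text{uniformly in }u,\text{ together with its first }m-2\text{ derivatives in }u. \tag{9}$$

Define

$$M=\max(\|e\|_\infty,h^m),\qquad f_n(u)=\frac{e(t_j+\delta u)}{M},\qquad \gamma_n=\frac{g^{(m)}(t_j)\,\delta^m}{M}.$$

Then $|f_n|\le1$ on its domain, which contains $[0,1]$, and $|\gamma_n|\le\|g^{(m)}\|_\infty$. When comparing $f_n$ with a function on a half-line, we continue the latter past the endpoint by its last polynomial piece.

**Lemma 5.3.** *Assume* (A1)*,* (6) *and $g\in C^m[0,1]$. Every subsequence has a further subsequence along which $\gamma_n$ tends to some $c$ and $f_n$ tends to a $c$-residual $f$ on some $J$. The convergence is uniform on bounded sets, together with the first $m-2$ derivatives. The endpoints of $J$ are the limits of $-j$ and $k+1-j$.*

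**Proof of Lemma 5.3.** Pass to a subsequence along which $\gamma_n\to c$, $t_j\to t_*$, and each of $j$ and $k+1-j$ is constant or tends to infinity. This determines $J$, which is unbounded because $k\to\infty$.

Let $T$ be the Taylor polynomial of $g$ at $t_j$ of degree $m-1$. By (4),

$$f_n(u)=\frac{(g-T)(t_j+\delta u)}{M}-s_n(u),$$

where $s_n$ is a spline with knots $\tau_l$. The derivatives of order less than $m$ of the first term vanish at $0$, and its $m$th derivative tends to $c$ uniformly on bounded sets. So this term tends to $cu^m/m!$, together with its first $m$ derivatives.

Fix a cell $[l,l+1]\subset J$. Since $|f_n|\le1$, the polynomial piece of $s_n$ on $[\tau_l,\tau_{l+1}]$ stays bounded there, so its coefficients stay bounded. By diagonal selection we may assume that the coefficients of every piece converge. The matching conditions at the knots pass to the limit, so the limiting pieces form a cardinal spline $s$. Thus $f_n$ tends to $f=cu^m/m!-s$ in the stated sense, and $|f|\le1$ on $J$.

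It remains to check orthogonality. Let $\mu_n$ put mass $1/(n\delta)$ at each point $(x_\nu-t_j)/\delta$. By (6) and the continuity of $q$, we have $\mu_n(I)\to q(t_*)|I\cap J|$ for every bounded interval $I$. By (4),

$$\int f_n(u)\,N_{j+l}(t_j+\delta u)\,d\mu_n(u)=0 .$$

For fixed $l$, the integrands vanish outside a fixed bounded interval, and by (9) they tend uniformly to the continuous function $f\phi_l$. Hence $q(t_*)\int_Jf\phi_l=0$, and $q(t_*)>0$. ∎

**Proof of Theorem 3.1.** Suppose that $M/h^m\to\infty$ along a subsequence. Choose $j$ so that $|e|$ attains its maximum on $[t_j,t_{j+1}]$. Then $\gamma_n\to0$, and eventually $\max_{[0,1]}|f_n|=1$. Lemma 5.3 produces a nonzero $0$-residual, contrary to Lemma 5.1. Therefore $M=O(h^m)$.

Now take any sequence of points $x$, choose $j$ with $x\in[t_j,t_{j+1}]$, and put $u=(x-t_j)/\delta\in[0,1]$. Then

$$e^{(i)}(x)=M\delta^{-i}f_n^{(i)}(u),\qquad M\delta^{-i}=O(h^{m-i}). \tag{10}$$

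Lemma 5.3 shows that $f_n^{(i)}(u)$ is bounded. Since the points were arbitrary, the uniform bound follows.

Under (7), both $j$ and $k+1-j$ tend to infinity, so $J=\mathbb R$ for every subsequence in Lemma 5.3. By Lemma 5.2,

$$f_n^{(i)}(u)=\gamma_n\frac{B_{m-i}(u)}{(m-i)!}+o(1).$$

Substituting this into (10) and using $g^{(m)}(t_j)=g^{(m)}(x)+o(1)$ gives $e^{(i)}(x)=-b_i(x)+o(h^{m-i})$, which is (8). ∎

The variance and the limit law need one more lemma.

**Lemma 5.4.** *Assume* (A1) *and* (6)*. Uniformly in $s\in S$ and in the cell $I\subset[0,1]$,*

$$\sup_I|s^{(r)}|^2\le Ch^{-2r-1}\int_Is^2\,dQ\qquad(0\le r\le m-1), \tag{11}$$

$$\int s^2\,dQ_n=(1+o(1))\int s^2\,dQ. \tag{12}$$

*In particular, $G$ is positive definite for large $n$.*

**Proof of Lemma 5.4.** Inequality (11) is the equivalence of norms on polynomials of degree less than $m$, rescaled to $I$. For (12), make the cells disjoint by assigning each knot to one of them. If $b$ is the right endpoint of $I$, integrate the identity $s(z)^2=s(b)^2-2\int_z^bss'$ over $I$ against $Q_n-Q$. By Fubini's theorem and (11),

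$$\Big|\int_Is^2\,d(Q_n-Q)\Big|\le\eta_n\Big(s(b)^2+2\int_I|ss'|\Big)\le\frac{C\eta_n}{h}\int_Is^2\,dQ.$$

Sum over the cells and use (6). ∎

**Proof of Theorem 3.2.** For $\mu=Q_n$ or $\mu=Q$, the Cauchy–Schwarz inequality gives

$$V(\mu):=\mathbf N^{(i)}(x)^\top\Big(\int\mathbf N\mathbf N^\top d\mu\Big)^{-1}\mathbf N^{(i)}(x)=\max_{0\ne s\in S}\frac{s^{(i)}(x)^2}{\int s^2\,d\mu}.$$

By (3), the variance equals $\sigma^2V(Q_n)/n$. By (12), $V(Q_n)=(1+o(1))V(Q)$, and by (11), $V(Q)\le Ch^{-2i-1}$. This proves the expansion.

For the lower bound, use (B2) to write $u^i/i!=\sum_{l=1-m}^0\alpha_l\phi_l(u)$ on $[0,1]$. If $x\in[t_j,t_{j+1}]$, take $s=\sum_l\alpha_lN_{j+l}$. Then $\int s^2dQ\le Ch$. Since (9) holds for every choice of $j$, we also have $\delta^is^{(i)}(x)\to1$ uniformly in $x$. Hence $V(Q)\ge C^{-1}h^{-2i-1}$. ∎

**Proof of Theorem 3.3.** By (3), $\hat g^{(i)}(x)-E\hat g^{(i)}(x)=n^{-1}\sum_\nu K(x_\nu)\epsilon_\nu$ for a spline $K\in S$, which is nonzero by Theorem 3.2. By (11) and (12),

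$$\frac{\max_\nu K(x_\nu)^2}{\sum_\nu K(x_\nu)^2}\le\frac{C}{nh}\to0.$$

For i.i.d. errors of finite variance this implies the Lindeberg condition, so the standardized sum tends to $N(0,1)$. By Theorem 3.2, the remainder in (8) divided by the standard deviation is $o\big((nh^{2m+1})^{1/2}\big)$. This is $o(1)$ because $k\ge c_2n^{1/(2m+1)}$. ∎

This completes the proofs of the three theorems of Section 3. The remaining arguments concern the boundary and the extensions.

**Proof of Proposition 3.4.** Put $\beta_r(u)=B_r(u-\lfloor u\rfloor)/r!$. By (5), $\beta_r'=\beta_{r-1}$ off the integers, and $\beta_r$ is continuous for $r\ge2$. Lemma 5.3 with $j=0$ gives a $c$-residual $f$ on $[0,\infty)$. Here $c\ne0$, because $M=O(h^m)$ and $g^{(m)}(0)\ne0$. The function $w=f-c\beta_m$ is a bounded cardinal spline on $[0,\infty)$. It is orthogonal to $\phi_l$ for $l\ge0$, since $\int\beta_m\phi_l=\int_0^1\beta_m=0$.

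Suppose that (8) holds whenever $Rh\le x=O(h)$. Taking $x=h_1u$ gives $w^{(i)}(u)=0$ for every noninteger $u\ge c_1R$. Being bounded, $w$ is constant for large $u$, and orthogonality makes the constant zero. If $w$ vanishes on $[l+1,\infty)$ with $l\ge0$, then $w(u)=a(l+1-u)^{m-1}$ on $[l,l+1]$ for some $a$, and $\int w\phi_l=0$ forces $a=0$. By downward induction, $w=0$ on $[0,\infty)$. Therefore $\int_0^\infty\beta_m\phi_l=0$ for all $l\in\mathbb Z$.

Choose $r\in\{0,1\}$ with $m+r$ odd, and note that $r\le m-2$. Let $s$ be the combination of $\phi_{1-m},\dots,\phi_0$ that equals $u^r$ on $[0,1]$. Integrating by parts $m-1$ times gives

$$0=\int_0^\infty s\beta_m=(-1)^{r+1}\beta_{m+r+1}(0)+(-1)^{m-1}\int_0^\infty s^{(m-1)}\beta_{2m-1}.$$

The last integral vanishes because $s^{(m-1)}$ is constant on each cell. Thus $B_{m+r+1}(0)=0$. This is a contradiction, since Bernoulli numbers of even index are nonzero. ∎

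**Proof of Theorem 4.1.** Fix an integer $L\ge2$ and divide $[0,1]$ into $L(k+1)$ equal intervals $A$. By the Chernoff bound for binomial variables, the probability that $|Q_n(A)/Q(A)-1|>1/L$ for some $A$ is at most

$$2L(k+1)\exp\Big(-\frac{n\min q}{3L^3(k+1)}\Big)\to0.$$

Any interval lies between two unions of these intervals that differ by at most two of them. So, with probability tending to one, $\eta_n\le Ch/L$, where $C$ does not depend on $L$. Hence $\eta_n=o_P(h)$.

Every subsequence therefore has a further subsequence along which (6) holds almost surely. Along it, Lemma 5.4 and Theorems 3.1–3.3 apply conditionally on the design. This proves the assertions in probability. Averaging the conditional distribution functions gives the normal limit. ∎

**Proof of Theorem 4.2.** Replace $dQ_n$ and $dQ$ by $dQ_n/v$ and $dQ/v$, also in the definitions of $G$ and $\mu_n$. Condition (6) persists, because $1/v$ is bounded and has oscillation $o(1)$ on intervals of length $h$, which have mass $O(h)$. Equations (4) hold for the new measure, and the variance is again $\sigma^2n^{-1}\mathbf N^{(i)}(x)^\top G^{-1}\mathbf N^{(i)}(x)$. The proofs of Theorems 3.1 and 3.2 never used that the measures have total mass one, so they apply unchanged. In the proof of Theorem 3.3 the weights become $K(x_\nu)v(x_\nu)^{-1/2}$, which changes only the constant $C$. ∎
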